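\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A short proof of Fresen's embedding theorem for finite dimensional Lorentz spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Fresen's bounds for almost isometric Gaussian embeddings of $\R^k$ into $n$-dimensional Lorentz spaces ($n\geq2$, $1\leq p<\infty$, weights $i^{-r}$ with $0\leq r\leq2$). The argument applies to any non-increasing weights, and its constants do not deteriorate as $p\to1$.
\end{abstract}

\section{Introduction}

The background to this note is Milman's form of Dvoretzky's theorem \cite{Mil}, which we recall in Pisier's Gaussian setting \cite{Pis}, with the factor $\varepsilon^2$ obtained by Gordon \cite{Gor} and Schechtman \cite{Sch}. Throughout, $|\cdot|$ is the Euclidean norm, $X$ is a standard normal vector in $\R^n$, $G$ is an $n\times k$ matrix with independent standard normal entries, and $C,c$ are positive universal constants.

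\begin{theorem}\label{milman}
Let $\|\cdot\|$ be a norm on $\R^n$, let $M$ be the median of $\|X\|$, and let $b$ be the maximum of $\|\cdot\|$ on $S^{n-1}$. If $0<\varepsilon<1$ and $k\leq d=c(M/b)^2\varepsilon^2$, then with probability at least $1-2e^{-d}$,
\begin{equation}\label{iso}
(1-\varepsilon)M|x|\leq\|Gx\|\leq(1+\varepsilon)M|x|\qquad\text{for all }x\in\R^k.
\end{equation}
\end{theorem}

For particular norms a larger $k$ is allowed. Paouris, Valettas and Zinn \cite{PVZ} showed this for $\ell_p^n$ with $p>2$, Paouris and Valettas \cite{PV} for subspaces of $L_p$ in Lewis' position with $2<p<\infty$, and Fresen \cite{Fr} for Lorentz spaces. (When the law of the subspace may be adapted to the norm, the problem is a different one; see the recent work of Klartag and Moshe \cite{KM}.)

Our purpose is to simplify the proof of Fresen's main result, \cite[Theorem 17]{Fr}. His is the only earlier proof that we know of. Theorem numbers and comparisons refer to the April 2021 arXiv version of \cite{Fr}. Neither Theorem \ref{milman} nor any other result from the papers cited is assumed in our proofs.

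\section{What is new?}

Let $1\leq p<\infty$ and $1=\omega_1\geq\dots\geq\omega_n\geq0$, and write $x_{[1]}\geq\dots\geq x_{[n]}$ for the numbers $|x_i|$ put in order. The Lorentz norm is
\[
|x|_{\omega,p}=\Big(\sum_{i=1}^n\omega_ix_{[i]}^p\Big)^{1/p},
\]
and it is denoted $|x|_{r,p}$ when $\omega_i=i^{-r}$. Set $a_i=\sqrt{\ln(en/i)}$ and
\[
m=\sum_{i=1}^n\omega_ia_i^p,\qquad
A=\sum_{i=1}^n\omega_i^2a_i^{2p-2},\qquad
B=\begin{cases}\big(\sum_{i=1}^n\omega_i^{2/(2-p)}\big)^{2-p}&:\ 1\leq p<2\\ 1&:\ p\geq2.\end{cases}
\]

\begin{theorem}\label{general}
There is a universal constant $c_0>0$ with the following property. Let $n\geq2$ and $0<\varepsilon<1$, let $p$ and $\omega$ be as above, and suppose that
\[
1\leq k\leq d=\min\left\{c_0^p\,\frac{m^2\varepsilon^2}{A},\ c_0\left(\frac{m^2\varepsilon^2}{B}\right)^{1/p}\right\}.
\]
Then with probability at least $1-e^{-d}$, (\ref{iso}) holds for $\|\cdot\|=|\cdot|_{\omega,p}$, where $M$ is the median of $|X|_{\omega,p}$.
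\end{theorem}

A bound of this shape is given in \cite[Theorem 18]{Fr}, but with an extra factor $(p-1)/p$ for $p>1$ and with a larger $B$ for $1<p<3/2$. Because of these losses, the weights $i^{-r}$ receive a separate and much longer treatment there. Theorem \ref{general} has neither loss, and Fresen's main result follows from it by evaluating the three sums $m$, $A$ and $B$. That result has eight cases, so we defer its statement to Section \ref{mainsec} (Theorem \ref{main}).

\section{The main engine: distance to a set}

The next statement is Schechtman's theorem on Lipschitz functions \cite{Sch}, specialized to a distance function. It is usually proved by chaining. We prove it by combining the averaging proof of Morrey's inequality with the observation of Maurey and Pisier \cite{Pis} that a rotating Gaussian vector is independent of its velocity. The use of Sobolev-type inequalities to bound a random process is classical; see \cite{GRR}.

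\begin{theorem}\label{engine}
Let $K\subseteq\R^n$ be closed with $\PP\{X\in K\}\geq1/4$, and let $d\geq k\geq1$. With probability at least $1-\frac12e^{-d}$, every $\theta\in S^{k-1}$ satisfies $\dist(G\theta,K)\leq130\sqrt d$.
\end{theorem}

\begin{proof}
Set $q=2d$. Let $Z$ be uniform in the closed unit ball $D$ of $\R^k$, and let $h:\R^k\to\R$ be smooth. For $z\in D$ and $0<s\leq1$, the point $Z_s=(1-s)z+sZ$ is uniform in a subset of $D$ of relative volume $s^k$, so $\E|\nabla h(Z_s)|^q\leq s^{-k}\E|\nabla h(Z)|^q$. Integrating along the segment from $z$ to $Z$, and using H\"older's inequality and $k/q\leq1/2$,
\begin{equation}\label{morrey}
|h(z)-\E h(Z)|\leq2\int_0^1\E|\nabla h(Z_s)|\,ds\leq4\big(\E|\nabla h(Z)|^q\big)^{1/q}.
\end{equation}

Let $f:\R^n\to\R$ be smooth and $1$-Lipschitz. Take $X$ independent of $G$, append it to $G$ as a last column to form a matrix $H$, and define
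\[
h(z)=f(H\Theta(z)),\qquad\Theta(z)=\frac{(2z,\,1-|z|^2)}{1+|z|^2}\in S^k.
\]
Then $h(0)=f(X)$, and $h(\theta)=f(G\theta)$ for $\theta\in S^{k-1}$. The map $\Theta$ is inverse stereographic projection, so the columns of its Jacobian $J$ at $z$ are orthogonal to each other and to $\Theta(z)$, and have common length $\lambda=2/(1+|z|^2)\leq2$. For fixed $z$, the matrix $HJ$ therefore has independent $N(0,\lambda^2)$ entries and is independent of $H\Theta(z)$. Hence, conditionally on $H\Theta(z)$,
\[
\nabla h(z)=(HJ)^T\nabla f(H\Theta(z))
\]
is distributed as a standard normal vector $W\in\R^k$ times a scalar in $[0,2]$. Taking $j=\lceil q/2\rceil$ in $\E|W|^{2j}=k(k+2)\cdots(k+2j-2)$ shows that $\E|W|^q\leq(k+q)^{q/2}\leq(3d)^d$. Apply (\ref{morrey}) at $\theta$ and at $0$ with $H$ fixed, and then average over $H$:
\[
\E\sup_{\theta\in S^{k-1}}|f(G\theta)-f(X)|^q\leq8^q\,2^q\,\E|W|^q\leq(768d)^d.
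\]

By uniform approximation this holds for every $1$-Lipschitz $f$, in particular for $f=\dist(\cdot,K)$. Let $\rho=\sup_\theta\dist(G\theta,K)$. Restricting the expectation to the event $\{X\in K\}$, which is independent of $G$, gives $\E\rho^{2d}\leq4(768d)^d$. By Markov's inequality,
\[
\PP\{\rho>130\sqrt d\}\leq4(8e)^{-d}\leq\tfrac12e^{-d}.\qedhere
\]
\end{proof}

\section{The method}

As in \cite{PV,FrV,Fr}, we work with the $p$th power of the norm,
\[
\psi(x)=\sum_{i=1}^n\omega_ix_{[i]}^p.
\]
Fresen restricts $\psi$ to a convex set of nearly full Gaussian measure on which $\nabla\psi$ is small, extends the restriction to a Lipschitz function, and applies Schechtman's theorem to the extension (compare \cite{ASW,BNT}). A net argument then places $GS^{k-1}$ inside the convex set. For $1<p<3/2$ the sub-level sets of $|\nabla\psi|$ need not be convex. The hardest step is to find large convex subsets of them, which takes deviation bounds for order statistics, several auxiliary norms, and a delicate optimization on the line $p=2-2r$; see \cite[Theorem 16]{Fr} and \cite{FrC}.

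Here that step is not needed, and neither are the extension and the net. We use the set
\[
Q=\{y\in\R^n:\ y_{[i]}\leq3a_i\text{ for all }i\},
\]
which does not depend on $p$, $\omega$, $k$ or $\varepsilon$. It only has to have measure $3/4$, and Markov's inequality is enough for that. Its parts above and below the median of $\psi$ then have measure at least $1/4$ each, so by Theorem \ref{engine} every $G\theta$ is close to both. The mean value theorem, applied to one coordinate at a time, bounds the change in $\psi$ over this distance. Enlarging the well-behaved part of a median level set is a familiar device in applications of isoperimetry; see for instance \cite{Tal}.

\section{Notation}

From now on $n\geq2$. The values of $C$ and $c$ may change from line to line. We write $u\lesssim v$ if $u\leq C^pv$, and $u\approx v$ if $u\lesssim v\lesssim u$. This notation absorbs universal constants and fixed powers of $p$. We set $s_+=\max\{s,0\}$, $0^0=1$, $1/0=\infty$, and
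\[
L=\ln n,\qquad\br{s}_p=|s|+\frac pL,\qquad\br{s}=|s|+\frac1L.
\]
Since $\lfloor n/2\rfloor\geq n/3$, any non-negative non-increasing sequence $(u_i)_1^n$ satisfies
\begin{equation}\label{half}
\sum_{i\leq n}u_i\leq3\sum_{i\leq n/2}u_i.
\end{equation}

\section{Lemmas}

The first lemma is deterministic, and it is where $A$ and $B$ come from.

\begin{lemma}\label{increment}
If $y\in Q$ and $|x-y|\leq t$, then $|\psi(x)-\psi(y)|\lesssim\sqrt A\,t+\sqrt B\,t^p$.
\end{lemma}

\begin{proof}
Let $\eta_i=|x_{[i]}-y_{[i]}|$. Since $\sum x_iy_i\leq\sum x_{[i]}y_{[i]}$, we have $|\eta|\leq|x-y|\leq t$. By the mean value theorem,
\[
|x_{[i]}^p-y_{[i]}^p|\leq p(3a_i+\eta_i)^{p-1}\eta_i\leq p4^{p-1}\big(a_i^{p-1}\eta_i+\eta_i^p\big).
\]
Multiply by $\omega_i$ and sum. By the Cauchy--Schwarz inequality, $\sum\omega_ia_i^{p-1}\eta_i\leq\sqrt A\,t$. Also $\sum\omega_i\eta_i^p\leq\sqrt B\,t^p$: for $p<2$ this is H\"older's inequality with exponents $2/(2-p)$ and $2/p$, and for $p\geq2$ it follows from $\sum\eta_i^p\leq|\eta|^p$.
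\end{proof}

The other two lemmas are standard estimates; compare \cite[Lemmas 9, 12 and 13]{Fr}.

\begin{lemma}\label{order}
We have $\PP\{X\in Q\}\geq3/4$, and the median $M$ of $|X|_{\omega,p}$ satisfies $m\lesssim M^p$.
\end{lemma}

\begin{proof}
The sum $\sum_j\exp(X_j^2/4)$ has mean $\sqrt2\,n$, so with probability at least $3/4$ it is at most $6n$. In that event $i\exp(X_{[i]}^2/4)\leq6n$ for every $i$, so $X_{[i]}^2\leq4\ln(6n/i)\leq9a_i^2$.

For the median, choose a universal $c_1\in(0,1/2]$ such that, for every $N\geq1$, $N$ independent standard normal variables are all smaller than $u=c_1\sqrt{\ln(4eN)}$ in absolute value with probability at most $1/10$. (This probability is at most $\exp(-cNe^{-u^2})$, which settles large $N$, and decreasing $c_1$ settles the rest.)

Given $i\leq n/2$, take $2i$ disjoint blocks of $N=\lfloor n/(2i)\rfloor\geq n/(4i)$ coordinates each. Call a block low if $|X_j|<c_1a_i$ throughout it. The expected number of low blocks is at most $i/5$, and $X_{[i]}<c_1a_i$ forces more than $i$ blocks to be low. So $\PP\{X_{[i]}<c_1a_i\}\leq1/5$. By Markov's inequality once more, with probability at least $3/5$ the indices with $X_{[i]}<c_1a_i$ contribute at most half of the sum $\sum_{i\leq n/2}\omega_ia_i^p$. In that event $\psi(X)\geq c_1^pm/6$ by (\ref{half}). Hence $M^p\geq c_1^pm/6$.
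\end{proof}

The last lemma is used only to evaluate $m$ and $A$ when $\omega_i=i^{-r}$.

\begin{lemma}\label{sums}
For $0\leq q\leq p$,
\[
\sum_{i=1}^ni^{s-1}\Big(\ln\frac{en}i\Big)^q\approx
\begin{cases}n^s\big(p/\br{s}_p\big)^{1+q}&:\ 0\leq s\leq1\\ L^q/\br{s}&:\ -3\leq s\leq0.\end{cases}
\]
\end{lemma}

\begin{proof}
By monotonicity the sum is at least
\[
I=\int_1^nx^{s-1}\Big(\ln\frac nx\Big)^qdx=n^s\int_0^Le^{-su}u^q\,du=\int_0^Le^{sv}(L-v)^q\,dv.
\]
It is also $\lesssim I$ by (\ref{half}), because for $i\leq n/2$ the $i$th term is $\lesssim x^{s-1}(\ln(n/x))^q$ for all $x\in[i,i+\frac12]$. Let $\ell=\min\{L,p/|s|\}$, which is within a factor $2$ of $p/\br{s}_p$ and within a factor $2p$ of $1/\br{s}$. Restricting to $u\leq\ell$ or to $v\leq\ell/2$ for the lower bounds,
\begin{align*}
\frac{e^{-p}\ell^{1+q}}{1+q}&\leq n^{-s}I\leq\min\Big\{L^{1+q},\frac{\Gamma(1+q)}{s^{1+q}}\Big\}\leq(2\ell)^{1+q}&&(s\geq0),\\
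e^{-p}\Big(\frac L2\Big)^q\frac\ell2&\leq I\leq L^q\ell&&(s\leq0),
\end{align*}
where we used $\Gamma(1+q)\leq(2p)^{1+q}$.
\end{proof}

\section{General weights}

\begin{proof}[Proof of Theorem \ref{general}]
By Lemma \ref{order}, each of the closed sets
\[
K_-=Q\cap\{\psi\leq M^p\},\qquad K_+=Q\cap\{\psi\geq M^p\}
\]
has Gaussian measure at least $1/4$. By Theorem \ref{engine}, with probability at least $1-e^{-d}$, every point $G\theta$ with $\theta\in S^{k-1}$ lies within $130\sqrt d$ of both sets. Lemma \ref{increment} bounds $\psi(G\theta)$ from above using a nearest point of $K_-$, and from below using a nearest point of $K_+$. Together with the definition of $d$ and Lemma \ref{order}, this gives
\[
|\psi(G\theta)-M^p|\lesssim\sqrt{Ad}+\sqrt{Bd^p}\leq2c_0^{p/2}\varepsilon m\lesssim c_0^{p/2}\varepsilon M^p.
\]
The implied factors $C^p$ do not depend on $c_0$. So for a small enough universal $c_0$,
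\[
(1-\varepsilon)M^p\leq\psi(G\theta)\leq(1+\varepsilon)M^p.
\]
Taking $p$th roots and using homogeneity gives (\ref{iso}).
\end{proof}

Theorem \ref{general} contains \cite[Theorem 18]{Fr}. That result has $\ln(n/i)$ in place of $\ln(en/i)$, which by (\ref{half}) changes $m$ and $A$ by factors of at most $C^p$. For $1<p<3/2$ it also has $B'=\sum\omega_i^2i^{1-p}$ in place of $B$. Monotonicity gives $\omega_i^2i^{2-p}\leq B'$, so that $\omega_i^{2/(2-p)}\leq\omega_i^2i^{1-p}(B')^{(p-1)/(2-p)}$, and summing over $i$ shows that $B\leq B'$.

\section{Statement and proof of Fresen's theorem}\label{mainsec}

The formulas and case labels below are those of \cite[Theorem 17]{Fr}, abbreviated by means of $1+|s|\ln n=L\br{s}$ and $p+|s|\ln n=L\br{s}_p$. For $p<3/2$ the original has $c$ instead of $c^p$ in $E$, which only affects the value of $c$. The assumption $n\geq2$ is implicit there, since $\ln n$ appears in denominators.

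\begin{theorem}\label{main}
There is a universal constant $c>0$ with the following property. Let $n\geq2$, $0<\varepsilon<1/2$, $0\leq r\leq2$ and $1\leq p<\infty$. Set $\delta=2-2r-p$ and
\[
E=c^p\,U\varepsilon^2,\qquad F=c\,V^{1/p}\varepsilon^{2/p},
\]
where $U$ and $V$ are given by the table.
\begin{center}
\footnotesize
\renewcommand{\arraystretch}{2.6}
$\begin{array}{l|l|c|c}
\textup{Case}&\textup{Range}&U&V\\ \hline
\textup{ia}&p\geq\frac32,\ r\leq\frac12
&\dfrac{n\br{1-2r}_p^p}{\br{1}_p^{2+p}}
&\dfrac{p^pn^{2-2r}\br{\delta}^{(2-p)_+}}{(1+n^{\delta/p})^p\br{1}_p^{2+p}}\\
\textup{ib*}&p\geq\frac32,\ \frac12<r\leq1
&\dfrac{p^pn^{2-2r}\br{1-2r}}{L^{p-1}\br{1-r}_p^{2+p}}
&\dfrac{p^pn^{2-2r}}{\br{1-r}_p^{2+p}}\\
\textup{ib**, iib**}&r>1
&\dfrac{L}{\br{1-r}^2}
&\dfrac{L^p}{\br{1-r}^2}\\
\textup{iia}&p<\frac32,\ \frac{3-2p}4\leq r\leq\frac12,\ \delta\neq0
&n\br{1-2r}^p
&\dfrac{n^{2-2r}\br{\delta}}{(1+n^{\delta/p})^p}\\
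\textup{iib*}&p<\frac32,\ \frac12<r\leq1
&\dfrac{n^{2-2r}\br{1-2r}}{L^{p-1}\br{1-r}^{2+p}}
&\dfrac{n^{2-2r}\br{\delta}}{\br{1-r}^{2+p}}\\
\textup{iii}&p<\frac32-2r
&n&n^p\br{1-4r}^{p-1}\\
\textup{iv}&p<\frac32,\ \delta=0
&n\br{1-2r}&n^pL^{p-2}
\end{array}$
\end{center}
If $1\leq k\leq\min\{E,F\}$, then with probability at least $1-\exp(-\min\{E,F\})$,
\[
(1-\varepsilon)M_{r,p}|x|\leq|Gx|_{r,p}\leq(1+\varepsilon)M_{r,p}|x|\qquad\text{for all }x\in\R^k,
\]
where $M_{r,p}$ is the median of $|Ge_1|_{r,p}$. Moreover, for some $c_{r,p}>0$ depending only on $r$ and $p$,
\[
U\geq c_{r,p}\begin{cases}
n&:\ r<\frac12\\ nL^{-p}&:\ r=\frac12\\ n^{2-2r}L^{1-p}&:\ \frac12<r<1\\ L^3&:\ r=1\\ L&:\ r>1,
\end{cases}
\qquad
V\geq c_{r,p}\begin{cases}
n^p&:\ \delta>0\\ n^pL^{p-2}&:\ \delta=0\\ n^{2-2r}&:\ \delta<0,\ r<1\\ L^{p+2}&:\ r=1\\ L^p&:\ r>1.
\end{cases}
\]
\end{theorem}

\begin{proof}
Take $\omega_i=i^{-r}$ in Theorem \ref{general}. If
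\begin{equation}\label{goal}
U\lesssim m^2/A\qquad\text{and}\qquad V\lesssim m^2/B,
\end{equation}
then $\min\{E,F\}\leq d$ for a small enough universal $c$, and the embedding statement follows. Lemma \ref{sums}, with $(s,q)=(1-r,p/2)$ and $(s,q)=(1-2r,p-1)$, gives
\[
m^2\approx\begin{cases}p^pn^{2-2r}\br{1-r}_p^{-2-p}&:\ r\leq1\\ L^p\br{1-r}^{-2}&:\ r>1,\end{cases}
\qquad
A\approx\begin{cases}p^pn^{1-2r}\br{1-2r}_p^{-p}&:\ r\leq\frac12\\ L^{p-1}\br{1-2r}^{-1}&:\ r>\frac12.\end{cases}
\]
For $p<2$ put $\sigma=\delta/(2-p)$. Since $|\sigma|\geq|\delta|$ and $\br{\delta}\leq6$,
\[
B^{1/(2-p)}=\sum_{i=1}^ni^{\sigma-1}\leq1+\int_0^Le^{\sigma v}dv\leq1+n^{\sigma_+}\min\Big\{L,\frac1{|\sigma|}\Big\}\leq\frac{8n^{\sigma_+}}{\br{\delta}}.
\]
Thus, for every $p\geq1$,
\[
B\lesssim n^{\delta_+}\br{\delta}^{-(2-p)_+}\leq(1+n^{\delta/p})^p\br{\delta}^{-(2-p)_+}.
\]
Substituting these three estimates gives (\ref{goal}), once the following points are noted.

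\medskip
\noindent\textbf{Case ia.} We have $\br{1-r}_p\leq\br{1}_p$.

\smallskip
\noindent\textbf{Cases ib*, ib**, iib**.} Here $\delta\leq-1/2$, so $B\lesssim1$. If $r>1$, then also $\br{1-2r}\geq1$.

\medskip
In the remaining cases $p<3/2$ and $r\leq1$. Hence $p^p\approx1$, $\br{s}_p\approx\br{s}$, and every bracket that occurs is bounded above by a universal constant. When $r\leq1/2$ it follows that $m^2\approx n^{2-2r}$ and $m^2/A\approx n\br{1-2r}^p$.

\medskip
\noindent\textbf{Cases iia, iib*.} We have $\br{\delta}\lesssim\br{\delta}^{2-p}$, and in Case iib* also $\delta_+=0$.

\smallskip
\noindent\textbf{Case iii.} Both $1-2r$ and $\delta$ exceed $1/2$, so $m^2/A\approx n$ and $V\lesssim n^p=n^{2-2r-\delta}\lesssim m^2/B$.

\smallskip
\noindent\textbf{Case iv.} Here $m^2\approx n^p$ and $B\lesssim L^{2-p}$. Since $1-2r=p-1$, we also have $\br{1-2r}^{p-1}\geq(p-1)^{p-1}\geq e^{-1/e}$, so that $U\lesssim n\br{1-2r}^p$.

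\medskip
This proves (\ref{goal}). The bounds involving $c_{r,p}$ are read off from the table: for fixed $p$ and $s\neq0$, both $\br{s}$ and $\br{s}_p$ lie between $|s|$ and $|s|+p/\ln2$, while $\br{0}=1/L$ and $\br{0}_p=p/L$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ASW} G. Aubrun, S. Szarek, E. Werner: Hastings's additivity counterexample via Dvoretzky's theorem. Comm. Math. Phys. 305 (2011), 85--97.

\bibitem{BNT} S. Bobkov, P. Nayar, P. Tetali: Concentration properties of restricted measures with applications to non-Lipschitz functions. arXiv:1506.06174.

\bibitem{FrV} D. J. Fresen: Variations and extensions of the Gaussian concentration inequality, Part I. arXiv:1812.10938.

\bibitem{Fr} D. J. Fresen: Random Euclidean embeddings in finite-dimensional Lorentz spaces. Studia Math. 269 (2023), 121--138. arXiv:2104.11974.

\bibitem{FrC} D. J. Fresen: Convex subsets of non-convex Lorentz balls. arXiv:2206.10496.

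\bibitem{GRR} A. M. Garsia, E. Rodemich, H. Rumsey, Jr.: A real variable lemma and the continuity of paths of some Gaussian processes. Indiana Univ. Math. J. 20 (1970), 565--578.

\bibitem{Gor} Y. Gordon: Some inequalities for Gaussian processes and applications. Israel J. Math. 50 (1985), 265--289.

\bibitem{KM} B. Klartag, S. Moshe: A polynomial bound in Dvoretzky's theorem. arXiv:2610.03204.

\bibitem{Mil} V. D. Milman: A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. Funct. Anal. Appl. 5 (1971), 288--295.

\bibitem{PV} G. Paouris, P. Valettas: On Dvoretzky's theorem for subspaces of $L_p$. arXiv:1510.07289.

\bibitem{PVZ} G. Paouris, P. Valettas, J. Zinn: Random version of Dvoretzky's theorem in $\ell_p^n$. Stochastic Process. Appl. 127 (2017), 3187--3227.

\bibitem{Pis} G. Pisier: Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, Springer (1986), 167--241.

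\bibitem{Sch} G. Schechtman: A remark concerning the dependence on $\varepsilon$ in Dvoretzky's theorem. Lecture Notes in Math. 1376, Springer (1989), 274--277.

\bibitem{Tal} M. Talagrand: Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IH\'ES 81 (1995), 73--205.

\end{thebibliography}

\end{document}
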